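# A Short Proof of the Optimal Bayesian Simple Regret in Best Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Komiyama, Ariu, Kato and Qin determined the Bayesian simple regret of Bernoulli best arm identification up to a factor of 4.8. We derive both their upper bound and their lower bound from one change of variables, an elementary central limit theorem, and Fatou's lemma. The proof assumes less about the prior, and it removes the factor 4.8.

## 1 Introduction

There are $K\ge2$ arms, and arm $k\in[K]$ gives independent Bernoulli rewards with mean $\mu_k$. The vector $\mu$ is drawn from a fixed prior $H$ on $[0,1]^K$. An algorithm makes at most $T$ adaptive draws and then recommends an arm $J$. It may be randomized, and it may depend on $T$ and $H$. With $\mu^*=\max_k\mu_k$, its Bayesian simple regret is
$$
R_H(T)=\mathbb E_{\mu\sim H}\,\mathbb E_\mu[\mu^*-\mu_J].
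$$
Komiyama, Ariu, Kato and Qin (2024), cited below as KAKQ, bounded this quantity from above for a two-stage algorithm and from below for all algorithms. This paper gives a short proof of both bounds.

### 1.1 Regularity condition

Write $\mu_{\setminus j}$ for the means other than $\mu_j$, $H_{\setminus j}$ for their law, and $\mu^*_{\setminus j}$ for their maximum.

**Assumption 1 (Continuous conditional densities).** There is a constant $M$ such that, for every $j$ and $\mu_{\setminus j}$, the conditional law of $\mu_j$ has a density $h_j(\cdot\mid\mu_{\setminus j})$ that is continuous on $[0,1]$ and bounded by $M$.

**Remark 1 (Relation to the original assumption).** KAKQ require these densities to share a modulus of continuity $\delta(\epsilon)$. Their condition implies Assumption 1: a density on $[0,1]$ is at most $1$ somewhere, so $M=1+\lceil1/\delta(1)\rceil$ works. They also impose a condition on the two-dimensional conditional densities $h_{ij}$, which we do not need.

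Under Assumption 1, the means are almost surely distinct and lie in $(0,1)$. We discard the exceptional null set when integrating against $H$ or $H_{\setminus j}$.

### 1.2 Main results

Let
$$
C_{\rm opt}=\sum_{j=1}^K\int \mu^*_{\setminus j}(1-\mu^*_{\setminus j})\,h_j(\mu^*_{\setminus j}\mid\mu_{\setminus j})\,dH_{\setminus j}. \tag{1}
$$
Theorem 1 is the upper bound of KAKQ, for the same algorithm and with the same constant. Theorem 3 shows that every algorithm has $R_H(T)\ge C_{\rm opt}/T-o(1/T)$. This implies their lower bound, whose leading term is $C_{\rm opt}/(4.8T)$, and gives the constant that they conjectured. Table 1 compares the proofs.

**Table 1.** What each step requires.

| Step | KAKQ | This paper |
|---|---|---|
| Three or more close arms | Separate estimate using $h_{ij}$ | No separate case |
| Means near $0$ or $1$ | Cutoff at $T^{-1/6}$ and uniform Kullback–Leibler (KL) expansions | No separate case |
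| Error between two arms | Change of measure, Stirling's formula, and a double sum | Central limit theorem |
| Lower bound | KL inequality, with factor $1/4.8$ | The same central limit theorem, with factor $1$ |

Beyond basic measure theory, we quote only Hoeffding's inequality and Lévy's continuity theorem.

### 1.3 Intuitive derivation of the bound

Fix an arm $j$ and the other means $\mu_{\setminus j}$. Let $i$ be the best of the other arms. Throughout the paper,
$$
m=\mu_i=\mu^*_{\setminus j},\qquad \sigma=\sqrt{m(1-m)},\qquad \Delta=u/\sqrt T\quad(u>0).
$$
We use two exact identities. Since $\mu^*-\mu_j=(m-\mu_j)_+$, the substitution $\mu_j=m-\Delta$ gives, for every measurable $f\ge0$,
$$
T\,\mathbb E_{\mu\sim H}[(\mu^*-\mu_j)f(\mu)]
=\int\!\!\int_0^{m\sqrt T}u\,h_j(m-\Delta\mid\mu_{\setminus j})\,f(m-\Delta,\mu_{\setminus j})\,du\,dH_{\setminus j}. \tag{2}
$$
Here $(y,\mu_{\setminus j})$ denotes the vector whose $j$-th coordinate is $y$. Next, let $Z$ be standard normal with distribution function $\Phi$. For $c>0$, Fubini's theorem gives
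$$
\int_0^\infty u\,\Phi(-u/c)\,du=\tfrac12\,\mathbb E[(cZ)_+^2]=c^2/4. \tag{3}
$$

The idea is to let $T\to\infty$ inside (2), with $u$ and $\mu_{\setminus j}$ held fixed. Then $m$ stays away from $0$, from $1$, and from the mean of every third arm, so no approximation has to be uniform in $\mu$. If arms $i$ and $j$ share the budget equally, arm $j$ wins with probability about $\Phi(-u/(2\sigma))$. By (3), the inner integral becomes $\sigma^2h_j(m\mid\mu_{\setminus j})$, which is the integrand of (1). Sections 2 and 3 make this rigorous.

### 1.4 Related work

**Bayesian simple regret.** The algorithm, the confidence event $\mathcal S$, the constant $C_{\rm opt}$, and the swap of the two best arms in the lower bound all come from KAKQ. Lemma 4 below is a limiting form of their exchangeable mass lemma. Their result is the simple-regret analogue of a theorem of Lai (1987). Kato (2025) reports minimax and Bayes bounds with matching constants for a two-stage strategy based on estimated variances. We cite that work for its announced results and have not examined its proofs. We claim no priority for the sharp constant.

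**Bayes risk near ties.** Johnson and Truax (1974) found precise asymptotics for the Bayes risk of tests with independent observations from an exponential family. Huang, Hou and Tan (2026) study the Bayesian error probability in best arm identification, with and without abstention. They also split the parameter space by the two best arms and reduce the lower bound to a two-arm test near a tie, using a locally flat part of the prior.

**Local asymptotic normality.** Bounding testing errors through a normal limit of the log-likelihood ratio is Le Cam's method (see van der Vaart, 1998). Adusumilli (2022) used two-point alternatives whose limiting likelihood ratio does not depend on the sampling rule to prove minimax optimality of the Neyman allocation for two arms. Lemma 5 applies that idea. Lemma 8 is an easy case of the martingale central limit theorem (see Hall and Heyde, 1980), and we include its proof.

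## 2 Upper Bound: Two-Stage Exploration

### 2.1 Two-stage exploration procedure

Fix $q\in(0,1)$ and put $B=\sqrt{K\log T/(qT)}$. The two-stage exploration (TSE) algorithm of KAKQ, with sample sizes rounded down, is as follows.

1. Draw every arm $n_0=\lfloor qT/K\rfloor$ times, and compute the empirical means $\hat\mu_k$.
2. Call arm $k$ a *candidate* if $\hat\mu_k+B\ge\max_l\hat\mu_l-B$. If there is only one candidate, recommend it.
3. If there are $r\ge2$ candidates, draw each of them $\lfloor(1-q)T/r\rfloor$ more times. Recommend a candidate with the highest empirical mean over both stages, breaking ties arbitrarily.

### 2.2 Regret analysis of two-stage exploration

**Theorem 1 (Upper bound for TSE).** Let $\rho=2q/K+1-q$ and $T'=\rho T$. Under Assumption 1, TSE satisfies
$$
R_H(T)\le\frac{C_{\rm opt}}{T'}+o\!\left(\frac1T\right).
$$

We may assume $T\ge4K/q$. Let $\mathcal S$ be the event that $|\hat\mu_k-\mu_k|\le B$ for all $k$ after the first stage. By Hoeffding's inequality (Proposition 7), for every $\mu$,
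$$
\mathbb P_\mu[\mathcal S^c]\le2Ke^{-2n_0B^2}\le2Ke^{2B^2}T^{-2}=O(T^{-2}). \tag{4}
$$
One further lemma is needed. All lemmas are proved in the appendix.

**Lemma 2 (Probability of recommending arm $j$).** Fix $j$ and $\mu_{\setminus j}$. For $0<u\le m\sqrt T$, let $p_T(u)=\mathbb P_\mu[J=j,\ \mathcal S]$, where $\mu_j=m-\Delta$. Then

- (a) $p_T(u)\le Ke^{-u^2/(2K)}$;
- (b) for each fixed $u>0$, $\ \limsup_{T\to\infty}p_T(u)\le\Phi\big(-u\sqrt\rho/(2\sigma)\big)$.

Part (a) supplies a dominating function, and part (b) supplies the constant.

*Proof of Theorem 1.* The loss is at most $1$ on $\mathcal S^c$. So (4), together with (2) for $f(\mu)=\mathbb P_\mu[J=j,\ \mathcal S]$, gives
$$
TR_H(T)\le\sum_j\int\!\!\int_0^{m\sqrt T}u\,h_j(m-\Delta\mid\mu_{\setminus j})\,p_T(u)\,du\,dH_{\setminus j}+O(1/T).
$$
By Lemma 2(a), the integrand is at most the integrable function $MKue^{-u^2/(2K)}$, so the reverse Fatou lemma applies. Using the continuity of $h_j$, Lemma 2(b), and (3), we obtain
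$$
\limsup_{T\to\infty}TR_H(T)
\le\sum_j\int h_j(m\mid\mu_{\setminus j})\int_0^\infty u\,\Phi\Big(-\frac{u\sqrt\rho}{2\sigma}\Big)\,du\,dH_{\setminus j}
=\frac{C_{\rm opt}}\rho.\qquad\blacksquare
$$

## 3 Lower Bound of Bayesian Simple Regret

### 3.1 Lower bound

**Theorem 3 (Lower bound for every algorithm).** Under Assumption 1, every sequence of algorithms, one for each $T$, satisfies
$$
R_H(T)\ge\frac{C_{\rm opt}}T-o\!\left(\frac1T\right).
$$

We first write $C_{\rm opt}$ as an integral over ties. For $i\ne j$, complete $\mu_{\setminus j}$ to a vector $\lambda\in[0,1]^K$ by setting $\lambda_j=\mu_i$. Let $G_{ij}$ be the image of the finite measure $h_j(\mu_i\mid\mu_{\setminus j})\,dH_{\setminus j}$ under the map $\mu_{\setminus j}\mapsto\lambda$. Let
$$
D_{ij}=D_{ji}=\{\lambda\in(0,1)^K:\ \lambda_i=\lambda_j,\ \text{ and }\lambda_k<\lambda_i\text{ for all }k\ne i,j\}.
$$
On $D_{ij}$ we have $m=\lambda_i=\lambda_j$. Splitting (1) according to the arm $i$ that attains $\mu^*_{\setminus j}$ gives a sum over ordered pairs:
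$$
C_{\rm opt}=\sum_{i\ne j}\int_{D_{ij}}\sigma^2\,dG_{ij}. \tag{5}
$$

**Lemma 4 (Symmetry of the mass on ties).** $G_{ij}=G_{ji}$.

**Lemma 5 (Error on swapped instances).** Fix $\lambda\in D_{ij}$ and $u>0$, and let $e_k$ be the $k$-th unit vector. Every sequence of algorithms satisfies
$$
\liminf_{T\to\infty}\Big(\mathbb P_{\lambda-\Delta e_j}[J\ne i]+\mathbb P_{\lambda-\Delta e_i}[J\ne j]\Big)\ge2\,\Phi\Big(-\frac u{2\sigma}\Big).
$$

Lemma 4 says that the prior gives the two sides of a tie the same weight. Lemma 5 says that, in the limit, no algorithm tells these sides apart better than equal sampling does.

*Proof of Theorem 3.* If $i$ is the best arm and $j$ is the second best, then the regret at $\mu$ is at least $(\mu^*-\mu_j)\,\mathbb P_\mu[J\ne i]$. We therefore apply (2) with
$$
f(\mu)=\mathbf 1[i\text{ is best and }j\text{ is second best}]\;\mathbb P_\mu[J\ne i].
$$
To express the result through $G_{ij}$, define for $\lambda\in D_{ij}$
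$$
w_j=\frac{h_j(m-\Delta\mid\lambda_{\setminus j})}{h_j(m\mid\lambda_{\setminus j})}
$$
if the denominator is positive and $m-\Delta$ exceeds $0$ and every $\lambda_k$ with $k\ne i,j$. Otherwise put $w_j=0$, and read any term with this factor as zero. Define $w_i$ by exchanging $i$ and $j$.

Summing (2) over ordered pairs, and then joining $(i,j)$ with $(j,i)$ by Lemma 4, we get
$$
\begin{aligned}
TR_H(T)&\ge\sum_{i\ne j}\int_{D_{ij}}\int_0^\infty u\,w_j\,\mathbb P_{\lambda-\Delta e_j}[J\ne i]\,du\,dG_{ij}\\
&=\sum_{i<j}\int_{D_{ij}}\int_0^\infty u\Big(w_j\,\mathbb P_{\lambda-\Delta e_j}[J\ne i]+w_i\,\mathbb P_{\lambda-\Delta e_i}[J\ne j]\Big)\,du\,dG_{ij}.
\end{aligned}
$$
By the definition of the measures, the denominator of $w_j$ is positive $G_{ij}$-almost everywhere, and that of $w_i$ is positive $G_{ji}$-almost everywhere. The two measures coincide and the densities are continuous. Hence $w_i,w_j\to1$ for almost every $\lambda$ and every $u$. Fatou's lemma, Lemma 5, (3) and (5) now give
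$$
\liminf_{T\to\infty}TR_H(T)
\ge\sum_{i<j}\int_{D_{ij}}\int_0^\infty2u\,\Phi\Big(-\frac u{2\sigma}\Big)\,du\,dG_{ij}
=\sum_{i<j}\int_{D_{ij}}2\sigma^2\,dG_{ij}=C_{\rm opt}.\qquad\blacksquare
$$

### 3.2 Tightness of the bound

**Corollary 6 (Optimal constant).** Let $R_H^*(T)$ be the infimum of $R_H(T)$ over all algorithms. Under Assumption 1, $TR_H^*(T)\to C_{\rm opt}$.

*Proof.* For the lower limit, apply Theorem 3 to algorithms within $T^{-2}$ of the infimum. For the upper limit, apply Theorem 1 and then let $q\to0$, so that $\rho\to1$. $\blacksquare$

**Example 1 (Uniform prior).** For two independent uniform means, $C_{\rm opt}=1/3$. As a check, draw each arm $n=T/2$ times and recommend the one with more successes. The success counts $S_1,S_2$ are independent and uniform on $\{0,\dots,n\}$, and the posterior means are $(S_k+1)/(n+2)$. Since $\mathbb E|S_1-S_2|=n(n+2)/(3(n+1))$, the regret is exactly
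$$
\frac23-\Big(\frac12+\frac{\mathbb E|S_1-S_2|}{2(n+2)}\Big)=\frac1{3(T+2)}.
$$

## 4 Conclusion and Discussion

Once the gap is rescaled by $\sqrt T$, both bounds reduce to a normal limit at a fixed tie between two arms. Fatou's lemma integrates that limit for the lower bound, and its reverse form does so for the upper bound. The method gives no explicit rate for the $o(1/T)$ terms. The two theorems of KAKQ state none either, although those authors remark that rates can be obtained for specific priors.

## Appendix A: General Lemmas

**Proposition 7 (Hoeffding, 1963).** Let $W$ be a sum of $N$ independent variables, each taking values in an interval of length $1$. Then $\mathbb P[W-\mathbb EW\ge x]\le e^{-2x^2/N}$ for all $x\ge0$.

**Lemma 8 (Central limit theorem).** Let $n=n(T)\to\infty$, $\alpha\in\mathbb R$ and $\beta>0$. For each $T$, let $\xi_1,\dots,\xi_n$ be adapted to a filtration $(\mathcal F_t)$. Suppose that
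$$
|\xi_t|=O(n^{-1/2}),\qquad
\mathbb E[\xi_t\mid\mathcal F_{t-1}]=\frac{\alpha+o(1)}n,\qquad
\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]=\frac{\beta+o(1)}n,
$$
uniformly in $t$ and in the outcome. Then $\sum_t\xi_t$ converges in law to $N(\alpha,\beta)$.

*Proof.* Fix a purely imaginary $z$ and put $c=\exp\big((\alpha z+\beta z^2/2)/n\big)$, so that $|c|\le1$. Taylor's formula gives $\mathbb E[e^{z\xi_t}\mid\mathcal F_{t-1}]=c+o(1/n)$ uniformly. Hence $\varphi_t=\mathbb E\,e^{z(\xi_1+\dots+\xi_t)}$ satisfies $\varphi_t=c\,\varphi_{t-1}+o(1/n)$, with $\varphi_0=1$. Iterating,
$$
\varphi_n=c^n+o(1)=e^{\alpha z+\beta z^2/2}+o(1).
$$
By Lévy's continuity theorem, pointwise convergence of characteristic functions to that of a probability law implies convergence to that law. $\blacksquare$

## Appendix B: Lemma for the Upper Bound

*Proof of Lemma 2.* Generate the rewards in advance, and let $X_{k,t}$ be the $t$-th reward of arm $k$. Put
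$$
W_n=\sum_{t=1}^n(X_{j,t}-X_{i,t}),\qquad n_r=n_0+\lfloor(1-q)T/r\rfloor\quad(2\le r\le K).
$$
Then $n_r\ge T/K-2\ge T/(2K)$ and $n_2/T\to\rho/2$.

On $\mathcal S$, the best arm $i$ is a candidate, because $\hat\mu_i+B\ge m\ge\hat\mu_l-B$ for every $l$. So if $\mathcal S$ holds and $J=j$, then there are $r\ge2$ candidates and $W_{n_r}\ge0$.

(a) The sum $W_n$ consists of $2n$ independent terms and has mean $-n\Delta$. By Proposition 7,
$$
p_T(u)\le\sum_{r=2}^K\mathbb P_\mu[W_{n_r}\ge0]\le\sum_{r=2}^Ke^{-n_r\Delta^2}\le Ke^{-u^2/(2K)}.
$$

(b) On $\mathcal S$, every candidate $k$ has $\mu_k\ge\hat\mu_k-B\ge\hat\mu_i-3B\ge m-4B$. The means $\mu_k$ with $k\ne i,j$ are fixed and smaller than $m$, while $B\to0$. For large $T$, therefore, only $i$ and $j$ can be candidates on $\mathcal S$, and $p_T(u)\le\mathbb P_\mu[W_{n_2}\ge0]$.

Apply Lemma 8 with $n=n_2$ to the independent variables $\xi_t=(X_{j,t}-X_{i,t})/\sqrt n$. They satisfy
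$$
n\,\mathbb E\xi_t=-\sqrt n\,\Delta\to-u\sqrt{\rho/2},\qquad
n\,\mathbb E\xi_t^2=\mu_j(1-m)+m(1-\mu_j)\to2\sigma^2.
$$
The normal limit has no atom at $0$, so $\mathbb P_\mu[W_{n_2}\ge0]\to\Phi\big(-u\sqrt\rho/(2\sigma)\big)$. $\blacksquare$

## Appendix C: Lemmas for the Lower Bound

### C.1 Symmetry of the mass on ties

*Proof of Lemma 4.* For a continuous function $g$ on $[0,1]^K$,
$$
\frac1{2\epsilon}\,\mathbb E_{\mu\sim H}\big[g(\mu)\,\mathbf 1[|\mu_i-\mu_j|<\epsilon]\big]
=\int\bigg(\frac1{2\epsilon}\int_{[0,1]\cap(\mu_i-\epsilon,\,\mu_i+\epsilon)}g(y,\mu_{\setminus j})\,h_j(y\mid\mu_{\setminus j})\,dy\bigg)dH_{\setminus j}.
$$
The inner average is bounded by $M\max|g|$. Since $\mu_i\in(0,1)$, it tends to the value of its integrand at $y=\mu_i$ as $\epsilon\to0$. By bounded convergence, the right side tends to $\int g\,dG_{ij}$. The left side is symmetric in $i$ and $j$, so $\int g\,dG_{ij}=\int g\,dG_{ji}$ for every continuous $g$. $\blacksquare$

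### C.2 Error on swapped instances

*Proof of Lemma 5.* Write $\mu=\lambda-\Delta e_j$, $\nu=\lambda-\Delta e_i$ and $s=u/\sigma$. Take $T$ large enough that $\Delta<m/2$.

In each round in which the algorithm draws neither $i$ nor $j$, including rounds after it has stopped, add a draw of arm $i$ that the algorithm ignores. This leaves the law of $J$ unchanged. Every round $t\le T$ now contains exactly one reward $Y_t$ from arm $i$ or arm $j$.

Let $\mathcal F_t$ be generated by the algorithm's random seed and all rewards through round $t$. Given $\mathcal F_{t-1}$, the reward $Y_t$ has mean $a_t$ under $\mu$ and mean $b_t$ under $\nu$, where $\{a_t,b_t\}=\{m,m-\Delta\}$. The seed and the other arms have the same laws under $\mu$ and $\nu$. The likelihood ratio on $\mathcal F_T$ is therefore
$$
e^\Lambda:=\frac{d\mathbb P_\nu}{d\mathbb P_\mu}=\prod_{t=1}^T(1+\eta_t),\qquad
\eta_t=\frac{(b_t-a_t)(Y_t-a_t)}{a_t(1-a_t)}.
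$$
Indeed, $1+\eta_t$ equals $b_t/a_t$ if $Y_t=1$, and $(1-b_t)/(1-a_t)$ if $Y_t=0$. Whichever arm is drawn,
$$
|\eta_t|=O(T^{-1/2}),\qquad
\mathbb E_\mu[\eta_t\mid\mathcal F_{t-1}]=0,\qquad
\mathbb E_\mu[\eta_t^2\mid\mathcal F_{t-1}]=\frac{\Delta^2}{a_t(1-a_t)}=\frac{s^2+o(1)}T.
$$
Thus Lemma 8 applies with $n=T$ to $\xi_t=\log(1+\eta_t)=\eta_t-\eta_t^2/2+O(T^{-3/2})$, with $\alpha=-s^2/2$ and $\beta=s^2$. Under $\mathbb P_\mu$, the variable $\Lambda$ converges in law to $sZ-s^2/2$.

Since $J=i$ implies $J\ne j$,
$$
\mathbb P_\mu[J\ne i]+\mathbb P_\nu[J\ne j]
\ge\mathbb E_\mu\big[\mathbf 1[J\ne i]+e^\Lambda\,\mathbf 1[J=i]\big]
\ge\mathbb E_\mu\min(1,e^\Lambda).
$$
The function $x\mapsto\min(1,e^x)$ is bounded and continuous, so the right side tends to
$$
\mathbb P[Z>s/2]+\mathbb E\big[e^{sZ-s^2/2}\,\mathbf 1[Z\le s/2]\big]
=\Phi(-s/2)+\mathbb P[Z+s\le s/2]=2\,\Phi(-s/2).\qquad\blacksquare
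$$
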